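# Dimension Reduction With Arbitrary Covariates

Claude

*Autonomous unpublished manuscript*

The semiparametric approach to dimension reduction aims to dispense with distributional assumptions on the covariates, yet its theory relies on smooth covariate densities. We develop the theory for every covariate distribution with finite second moments, whether continuous, discrete, mixed or singular. The dimensions are fixed, and the response is categorical or lies in an interval. Its conditional density is bounded away from zero, Lipschitz in the response, and interior to a known Hölder ball of order $s>\max(1,d/2)$ in the $d$ indices. We give necessary and sufficient conditions for locally root-$n$ estimation and for regular estimation, and we find the efficiency bound. It is not always the classical one: index values near which the support of the index lies in a smooth hypersurface must be deleted from the information. For every covariate distribution and almost every subspace the two bounds agree, and a single estimator attains them whenever the subspace is identified and the information is nonsingular. At the remaining subspaces, attainment uses a threshold that depends on the distribution. For bounded covariates we also drop identification and nonsingularity. An estimator and a confidence region then match the local minimax error of an oracle who knows the covariate distribution, up to a factor of two, a root-$n$ term and a logarithmic factor in the sample size.

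KEY WORDS: Central subspace; Discrete covariates; Irregular identification; Multiple roots; Semiparametric efficiency.

## 1. INTRODUCTION

Sufficient dimension reduction seeks a $p\times d$ matrix $\beta$ such that the response $Y$ depends on the covariates $x$ only through the index $\beta^Tx$ (Cook 1998). Inverse regression methods such as that of Li (1991) restrict the conditional moments of $x$. Smoothing methods such as that of Xia (2007) need continuous covariates. Ma and Zhu (2012) proposed to escape both restrictions by treating the distribution of $x$ as a nuisance parameter. They derived the orthogonal complement $\Lambda^\perp$ of the nuisance tangent space and built doubly robust estimating equations from it. Ma and Zhu (2013) and Luo, Li, and Yin (2014) then derived efficient scores.

The aim was a method that works whatever the covariates are, especially when some are discrete. The theorem of Ma and Zhu (2012), however, assumes that $x$ and $\beta^Tx$ have densities bounded above and below. It also assumes that the index density and the conditional moments of the covariates are smooth. Outside that setting they ask for one continuous covariate, and they state in their Remark 2 that identifiability guarantees a nondegenerate estimating equation. The same remark leaves open how to choose among multiple roots.

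Other work treats particular designs. Ichimura (1993) and Horowitz and Härdle (1996) study a single index with both continuous and discrete covariates. Bura et al. (2022) use parametric models for mixed covariates given the response. Dalalyan, Juditsky, and Spokoiny (2008) allow deterministic designs that are regular at every bandwidth they use, and obtain the root-$n$ rate up to logarithms for $d\le4$. Komarova (2013) and Khan, Komarova, and Nekipelov (2024) study partial identification in binary choice models with discrete covariates. In other semiparametric models, identification is known not to imply positive information (Khan and Tamer 2010; Escanciano 2022). We know of no result that determines what can be achieved in dimension reduction under a general covariate distribution.

In this article we assume of the covariates only that they have finite second moments. The conditional density of $Y$ is bounded away from zero, Lipschitz in $y$, and interior to a known Hölder ball of order $s>\max(1,d/2)$ in the index. Under these conditions we obtain the following.

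1. We find the efficiency bound at every covariate distribution and every interior subspace, and characterize when regular and locally root-$n$ estimators exist. The classical calculation can miss part of the nuisance tangent space.
2. For every covariate distribution and almost every subspace, there is a dichotomy. Either one fixed estimator attains the classical bound, or no estimator is locally root-$n$ consistent. The estimator needs no starting value and no choice among roots.
3. For mixed covariates whose discrete part takes finitely many values, regular estimation needs $d$ continuous covariates. More precisely, their coefficients must have rank $d$.
4. For every bounded covariate distribution, an estimator and a confidence region are locally minimax up to a logarithmic factor in the sample size and a root-$n$ term, even when the information is zero or identification fails. We compute the rate for a design with fewer nonzero covariates than indices.

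Our estimators use established devices. Estimation by pairwise tests follows Birgé (2006). Tests between convex sets and their unions follow Goldenshluger, Juditsky, and Nemirovski (2015) and Juditsky and Nemirovski (2020), and the modulus of continuity is that of Donoho and Liu (1991). The efficient step adapts the balancing weights of Hirshberg and Wager (2021), and its analysis uses a series projection in the manner of Donald and Newey (1994).

Section 2 gives the efficiency bound, and Section 3 compares it with the existing theory. Section 4 treats singular information. The estimators are defined in Section 5, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2. THE EFFICIENCY BOUND FOR ARBITRARY COVARIATES

Fix $1\le d<p$. The response takes values in $\mathcal Y$, which is either $[0,1]$ or a finite subset of it with at least two points. Let $\nu$ be the uniform probability measure on $\mathcal Y$, and let $\mu$ be the unknown distribution of $x\in\mathbb R^p$. We observe $n$ independent copies of $(x,Y)$. The conditional $\nu$-density of $Y$ is
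$$f_{\beta,\eta}(y,x)=\eta(y\mid\beta^Tx),\qquad \beta\in\mathcal B,\ \eta\in\mathcal H. \tag{1}$$
Here $\mathcal B$ is a closed set of $p\times d$ matrices with orthonormal columns, invariant under changes of orthonormal basis. It may consist of all such matrices. We call $\eta$ the link.

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product of vectors, matrices and tensors. The Hölder norm $\|g\|_s$ is the maximum of the suprema of the derivatives of $g$ of orders $0,\dots,k$, where $k=\lceil s\rceil-1$, and of the $(s-k)$-Hölder seminorm of the $k$th derivative. For $K>1$, let $\mathcal H=\mathcal H(K)$ consist of the conditional densities on $\mathcal Y\times\mathbb R^d$ with
$$\eta\ge1/K,\qquad \sup_y\|\eta(y\mid\cdot)\|_s\le K,\qquad |\eta(y\mid u)-\eta(y'\mid u)|\le K|y-y'|.$$
The true model is $(\beta_0,\eta_0)$, with conditional density $f_0$. Our conditions are as follows.

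**(C1)** $E|x|^2<\infty$.

**(C2)** The constants $d,s,K$ are known, and $s>\max(1,d/2)$.

**(C3)** The true model is interior: $\beta_0$ is interior to $\mathcal B$ among matrices with orthonormal columns, and $\eta_0\in\mathcal H(K')$ for some $K'<K$.

Put $P_\beta=\beta\beta^T$, $P_0=P_{\beta_0}$, $Q_0=I-P_0$ and $\rho(\beta,\beta')=|P_\beta-P_{\beta'}|$. Let $\|\cdot\|$ be the norm of $L^2(\nu\times\mu)$. On the model it is equivalent to the Hellinger distance. The subspace is *identified* if $\|f_{\beta,\eta}-f_0\|=0$ implies $P_\beta=P_0$. This holds in particular when the central subspace exists and has dimension $d$.

A sequence of models $(\beta_n,\eta_n)$ is *local* if $\|f_{\beta_n,\eta_n}-f_0\|=O(n^{-1/2})$. An estimator $\widehat P$ is *locally root-$n$ consistent* if $\sqrt n(\widehat P-P_{\beta_n})$ is tight under every local sequence. It is *regular* if this quantity has the same limit law under every local sequence.

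Let $U=\beta_0^Tx$ and $z=x-E(x\mid U)$, and let $\mathcal U$ be the support of $U$. The data determine the link only on $\mathcal U$, so we introduce
$$\mathcal E=\{\eta\in\mathcal H:\eta=\eta_0\text{ on }\mathcal Y\times\mathcal U\}.$$
Perturbations of the subspace are indexed by $\mathcal T=\{\Theta\in\mathbb R^{p\times d}:\beta_0^T\Theta=0\}$. The direction $\Theta$ changes $P_0$ to first order by $L(\Theta)=\Theta\beta_0^T+\beta_0\Theta^T$. With $\nabla$ the gradient in $u$, define for $\eta\in\mathcal E$
$$\Psi_\eta=\frac{z\,\nabla\eta(Y\mid U)^T}{\eta_0(Y\mid U)}\in\mathcal T,\qquad J_\eta\Theta=E\{\Psi_\eta\langle\Psi_\eta,\Theta\rangle\}.$$
Nonsingularity and inverses refer to $\mathcal T$. The classical efficient score is $\Psi_{\eta_0}$ (Ma and Zhu 2013), and the classical information is $J_0=J_{\eta_0}$.

The correction to this formula involves the closed set
$$\mathcal A=\{u\in\mathcal U:\nabla g(u)=0\text{ whenever }\|g\|_s<\infty\text{ and }g=0\text{ on }\mathcal U\}.$$
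By the implicit function theorem, a point of $\mathcal U$ lies outside $\mathcal A$ exactly when, near that point, $\mathcal U$ is contained in a hypersurface of smoothness $s$. For $d=1$, the set $\mathcal A$ consists of the non-isolated points of $\mathcal U$. Put
$$\Psi_*=1(U\in\mathcal A)\Psi_{\eta_0},\qquad J_*\Theta=E\{\Psi_*\langle\Psi_*,\Theta\rangle\}. \tag{2}$$

Section 5 defines a first-stage estimator $\widehat P_1$ and a second-stage estimator $\widehat P_2$. The latter has a trimming threshold $\kappa_n$, with $\kappa_n=\infty$ meaning no trimming.

**Theorem 1.** Assume (C1)–(C3).

(a) If a regular estimator $\widehat P$ exists, then the subspace is identified and $J_*$ is nonsingular. The limit $Z$ of $\sqrt nQ_0\widehat P\beta_0$ then satisfies $\operatorname{var}\langle G,Z\rangle\ge\langle G,J_*^{-1}G\rangle$ for all $G\in\mathcal T$.

(b) Conversely, suppose that the subspace is identified and $J_*$ is nonsingular. If $\kappa_n\to0$ slowly enough, depending on $(\mu,\beta_0)$, then $\widehat P_2$ is regular and
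$$\widehat P_2-P_0=L\Big\{n^{-1}\sum_{i=1}^nJ_*^{-1}\Psi_*(Y_i,x_i)\Big\}+o_p(n^{-1/2}). \tag{3}$$
If $z=0$ almost surely on $\{U\notin\mathcal A\}$, the same holds with $\kappa_n=\infty$.

**Theorem 2.** Under (C1)–(C3), the following are equivalent.

(a) Some estimator is locally root-$n$ consistent.

(b) The subspace is identified, and $J_\eta$ is nonsingular for every $\eta\in\mathcal E$.

(c) The estimator $\widehat P_1$ is locally root-$n$ consistent.

*Remark 1.* The score for $\beta$ contains $\nabla\eta$, and outside $\mathcal A$ the distribution of the data does not determine this gradient. Two paths through the same distribution can therefore move $\beta$ in the same direction and have different scores. Their difference acts as a nuisance score, which is missed if one link is fixed in advance. These additional scores remove all the information from outside $\mathcal A$.

*Remark 2.* The negative statements hold even if $\mu$ is known. Thus no knowledge of the covariate distribution lowers the bound in Theorem 1.

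## 3. CONNECTION WITH THE EXISTING THEORY

### 3.1 Almost Every Subspace

For any covariate distribution, the correction in (2) matters only on a null set of subspaces. Null sets refer to the rotation-invariant measure.

**Theorem 3.** Fix any $\mu$. For almost every $d$-dimensional subspace, the conditional law of $x$ given $U=u$ is a point mass for almost every $u$ with respect to the singular part of the law of $U$. At these subspaces, under (C1)–(C3), $J_*=J_0$ and exactly one of the following holds.

(a) The subspace is identified, $J_0$ is nonsingular, and $\widehat P_2$ with $\kappa_n=\infty$ is regular and attains the bound $J_0^{-1}$.

(b) No estimator is locally root-$n$ consistent.

The exceptional set of subspaces does not depend on the link.

At almost every subspace, then, all information comes from the absolutely continuous part of the index. In particular, (b) holds at almost every subspace if $\mu$ is carried by a set of zero $d$-dimensional Hausdorff measure. That special case also follows from Theorem 2 and the almost sure injectivity theorem of Barański, Gutman, and Śpiewak (2020).

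*Remark 3.* No covariate need have a density. Take $d=1$, two independent covariates with the Cantor distribution, and a binary response whose success probability has positive derivative. Every direction in the plane joins two points of the support, so the subspace is identified. For almost every $\beta_0$, the index has a density by Marstrand's theorem (Mattila 1995, chap. 9). If $U$ determined $x$, the set where this density is positive would be, up to null sets, a disjoint union of four copies of itself scaled by $1/3$. This is impossible, so $J_0>0$ and case (a) holds.

### 3.2 Continuous and Categorical Covariates

Let $x=(w^T,v^T)^T$, where $w\in\mathbb R^q$ and $v$ takes finitely many values. Let $\beta_w$ and $\beta_v$ be the corresponding blocks of $\beta_0$. Call $\eta_0$ *aperiodic* if no nonzero translation of $u$ leaves it unchanged.

**Corollary 1.** Assume (C1)–(C3).

(a) If $\operatorname{rank}(\beta_w)<d$, no regular estimator exists.

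(b) Suppose that $\operatorname{rank}(\beta_w)=d$, that $w$ has a positive density on $\mathbb R^q$ given each value of $v$, that $\operatorname{cov}(v)$ is nonsingular, and that $\eta_0$ is aperiodic. Then $\widehat P_2$ with $\kappa_n=\infty$ is regular and attains $J_0^{-1}$.

Part (b) needs no smoothness of the densities or of $E(x\mid U)$.

### 3.3 Existence of the Central Subspace Is Not Enough

Let $x=(t-\sin t\cos t,\ \sin t)^T$ with $t$ uniform on $[-1,\pi+1]$. Take $\beta_0=(1,0)^T$ and the response of Remark 3. The first coordinate increases strictly in $t$. For $b\ne0$, the derivative of $ax_1+bx_2$ equals $b$ at $t=0$ and $-b$ at $t=\pi$. That index therefore takes an interval of values on two branches with different success probabilities, and is not sufficient. Hence the central subspace exists and is spanned by $\beta_0$.

Nevertheless $U$ determines $x$, so $\Lambda^\perp=\{0\}$ and $J_0=0$. The assertion in Remark 2 of Ma and Zhu (2012) thus does not extend to all covariate distributions.

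Now mix this design with the uniform distribution on the segment $\{10\}\times[0,1]$. The central subspace is unchanged, and $J_0>0$. But $10$ is an isolated point of $\mathcal U$, so $J_*=0$. If $K$ is large enough, some $\eta\in\mathcal E$ has zero derivative at $10$, and Theorem 2 excludes locally root-$n$ estimation. Identification and nonsingular classical information are therefore not sufficient even together.

## 4. ESTIMATION WHEN THE INFORMATION IS SINGULAR

Consider an oracle who knows $\mu$ and knows that the conditional density lies in a given small ball. Let $\mathcal R_n(r)$ be the infimum of the numbers $\delta$ for which some estimator based on $n$ observations satisfies
$$\Pr\nolimits_{\beta,\eta}(|\widehat P-P_\beta|\le\delta)\ge3/4\quad\text{whenever }\|f_{\beta,\eta}-f_0\|\le r.$$
This estimator may depend on $\mu$, $f_0$ and $r$. Define also
$$\omega(t,r)=\sup\{\rho(\beta_0,\beta'):\ \|f_{\beta_0,\eta}-f_0\|\le r,\ \|f_{\beta_0,\eta}-f_{\beta',\eta'}\|\le t\},$$
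where the supremum is over $\beta'\in\mathcal B$ and $\eta,\eta'\in\mathcal H$. The first stage in Section 5 produces a confidence region $\mathcal C_n$ along with $\widehat P_1$. Put $\varepsilon_n=n^{-1/(2d+7)}$.

**Theorem 4.** Assume (C2) and $|x|\le R$. There are positive constants $c,C$, depending only on $(p,d,s,K,R)$, such that the following holds for every $\mu$ and every true model. With probability at least $1-C/n$, the region $\mathcal C_n$ contains $P_0$, and every $P\in\mathcal C_n\cup\{\widehat P_1\}$ satisfies
$$|P-P_0|\le\omega\Big(C\sqrt{\tfrac{\log n}{n}},\,C\varepsilon_n\Big)+\frac2{\sqrt n}\le2\mathcal R_{\lfloor cn/\log n\rfloor}(2C\varepsilon_n)+\frac2{\sqrt n}.$$

No identification is assumed, and $\mu$ may change with $n$. The theorem reduces the calculation of rates to a deterministic approximation problem.

We solve that problem for a design in which each unit has only $m<d$ nonzero covariates. Such a design combines a categorical variable, which records the covariates that are present, with $m$ continuous variables. For $\sigma\subset\{1,\dots,p\}$, let $\mathbb R^\sigma$ be the corresponding coordinate subspace.

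**Theorem 5.** Assume (C2) and (C3), and let $1\le m<d$. Let $\mu$ be a mixture, with positive weights over all $m$-element sets $\sigma$, of distributions on the unit ball of $\mathbb R^\sigma$ with densities bounded above and away from zero. Suppose that all $d\times d$ minors of $\beta_0$ are nonzero, and that the components of $\nabla\eta_0(\cdot\mid0)$ are linearly independent. Put
$$\gamma=\begin{cases}\max\Big\{\dfrac{s}{2s+d-m},\dfrac{s-1}{2s+1}\Big\},&d<2m,\\[2mm]\dfrac{s-1}{2s+1},&d\ge2m.\end{cases}$$
Then $\omega(t,r)\asymp t^{2\gamma}$ for all sufficiently small $t>0$ and $r\ge0$. Consequently the subspace is identified, $\mathcal R_n(n^{-1/2})\ge cn^{-\gamma}$ for large $n$, and $|\widehat P_1-P_0|=O_p\{(\log n/n)^\gamma\}$.

In this design $U$ determines $x$ almost surely, so every estimating function in $\Lambda^\perp$ vanishes. The two exponents come from two sets of probability zero. The first consists of the points where distinct covariate vectors have the same index, which exist only if $d<2m$. The second consists of the points where the coordinate subspaces meet, at which the full gradient in $x$ is identified.

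## 5. IMPLEMENTATION

Each stage splits its sample into halves of size $N=n/2$; discarding a few observations to make this possible has no effect on the results. For the half in use, write
$$\langle a,b\rangle_N=N^{-1}\sum_i\int a(y,x_i)b(y,x_i)\,d\nu(y),$$
with norm $\|\cdot\|_N$. Optimizers are chosen measurably, and an estimator takes an arbitrary value when it is undefined.

**First stage.**

1. Put $\epsilon=n^{-1/(2d+6)}$. Choose a smallest set of models that approximates every model within $\epsilon$, uniformly on $\mathcal Y\times\{|x|\le1/\epsilon\}$. On the first half, let $\check f$ minimize $\sum_i\{\int f(y,x_i)^2d\nu(y)-2f(Y_i,x_i)\}$ over this set.
2. Let $\mathcal B_n$ be a maximal $n^{-1/2}$-separated subset of $(\mathcal B,\rho)$. On the second half, form the compact convex sets $F_\beta=\{f_{\beta,\eta}:\|f_{\beta,\eta}-\check f\|_N\le\varepsilon_n\}$. Retain the $\beta\in\mathcal B_n$ for which $F_\beta$ is nonempty.
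3. For each retained pair, find closest points $f\in F_\beta$ and $f'\in F_{\beta'}$ in $\|\cdot\|_N$, using the same points for both orders of the pair. With $W=f'-f$, compute
$$T(\beta,\beta')=\sum_iW(Y_i,x_i)-N\langle W,(f+f')/2\rangle_N=-T(\beta',\beta).$$
4. Let $\widehat\beta$ minimize $D(\beta)=\max\{\rho(\beta,\beta'):T(\beta,\beta')\ge0\}$, and put $\widehat P_1=P_{\widehat\beta}$.
5. Accept $\beta$ if $\max_{\beta'}T(\beta,\beta')\le\tau_n$, where $\tau_n=8K\log(n\,\#\mathcal B_n)$. Let $\mathcal C_n$ consist of the rank-$d$ projections within $n^{-1/2}$ of $P_\beta$ for some accepted $\beta$.

**Second stage.**

6. Apply the first stage to one half of the data. Call the result $\widetilde\beta$, and pick $\widetilde f=f_{\widetilde\beta,\widetilde\eta}\in F_{\widetilde\beta}$. The remaining steps use the other half. Put $\widetilde U=\widetilde\beta^Tx$ and $\Phi=\mathcal H-\mathcal H$.
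7. Compute
$$\widehat a(u)=\sup\{|\nabla\phi(y,u)|:y\in\mathcal Y,\ \phi\in\Phi,\ \|\phi(\cdot,\widetilde U)\|_N\le n^{-1/4}\},$$
and put $V(y,x)=1\{\widehat a(\widetilde U)\le\kappa_n\}\,x\,\nabla\widetilde\eta(y\mid\widetilde U)^T/\widetilde f(y,x)$.
8. Let the matrix-valued function $\widehat\psi$ minimize
$$\langle|\psi-V|^2,\widetilde f\rangle_N+Nb(\psi)^2,\qquad b(\psi)=\sup_{\phi\in\Phi}|\langle\psi,\phi(\cdot,\widetilde U)\rangle_N|. \tag{4}$$
9. Put $\bar\psi=N^{-1}\sum_i\widehat\psi(Y_i,x_i)-\langle\widehat\psi,\widetilde f\rangle_N$ and $\widehat J=\langle\widehat\psi\otimes\widehat\psi,\widetilde f\rangle_N$. Solve $(I-P_{\widetilde\beta})(\widehat J\Theta-\bar\psi)=0$ subject to $\widetilde\beta^T\Theta=0$, and form $P_{\widetilde\beta}+\Theta\widetilde\beta^T+\widetilde\beta\Theta^T$.
10. Exchange the halves and average the two resulting matrices. Let $\widehat P_2$ be the rank-$d$ projection nearest to the average.

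The penalty in (4) is a sample version of orthogonality to the nuisance tangent space. It replaces estimation of $E(x\mid U)$, which under (C1) may be any square integrable function.

## 6. DISCUSSION

Under (C2) and (C3), efficient dimension reduction requires neither densities for the covariates nor smooth conditional moments. What matters is identification, together with variation of $x$ given the index at index values where the gradient of the link is determined.

Several restrictions remain. The requirement $s>d/2$ matches the smoothness implied by the bandwidth condition of Ma and Zhu (2012), but we also bound the conditional density away from zero, which they do not. We do not treat $s\le d/2$ or unknown $d$, $s$ and $K$. We do not know whether the logarithm in Theorem 4 is necessary in general; Theorem 2 removes it in the root-$n$ case. Finally, the first stage searches a grid whose size is exponential in $d(p-d)$. It establishes what is statistically attainable, and is not a practical algorithm for large $p$.

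## APPENDIX: PROOFS

### A.1. Preliminary Results

The sets $\mathcal H$ and $\Phi$ are convex and invariant under orthogonal transformations of $u$, and $\Phi$ is symmetric. By the Arzelà–Ascoli theorem and interpolation, both are compact for locally uniform convergence of functions and their gradients.

Since $K>1$, the set $\Phi$ contains a positive multiple of $k(y)g(u)$ whenever $k$ is Lipschitz, $\int k\,d\nu=0$ and $\|g\|_s<\infty$. Its span is therefore dense in the space $\mathcal L$ of square integrable functions $\phi(y,U)$ with $\int\phi\,d\nu=0$.

We choose bases so that $\beta_0^T\beta$ is symmetric and nonnegative definite. With $\Delta=\beta-\beta_0$, this gives $|\Delta|\le\rho(\beta,\beta_0)$, $\beta_0^T\Delta=O(|\Delta|^2)$ and $P_\beta-P_0=L(Q_0\Delta)+O(|\Delta|^2)$. For $\phi\in\mathcal H\cup\Phi$ and $\alpha=\min(s-1,1)$,
$$|\phi(y,\beta^Tx)-\phi(y,U)-x^T\Delta\nabla\phi(y,U)|\le C|\Delta||x|\min(1,|\Delta||x|)^\alpha. \tag{A.1}$$
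By (C1) and dominated convergence, the right side has norm $o(|\Delta|)$.

Write $\|g\|_{[R]}=\|g\,1(|x|\le R)\|$.

**Lemma 1.** For every $\mu$, $R$ and $t>0$, with probability at least $1-2e^{-t}$, all differences $g$ of two models satisfy
$$\|g\|_{[R]}^2\le96\|g\|_N^2+C_R(1+t)/N.$$
The constant $C_R$ does not depend on $\mu$.

*Proof.* Consider the class of all functions $x\mapsto g(y,x)$ on $\{|x|\le R\}$, as $g$ and $y$ vary. It has a uniform $a$-net of logarithmic size at most $C_Ra^{-d/s}$ (van der Vaart and Wellner 1996, thm. 2.7.1); the two matrices contribute only $O\{\log(1+1/a)\}$. Put $a_j=2K2^{-j}$ and $v_j=C_Ra_j^{-d/s}+j+t$ for $j\ge0$.

Let $\mu_N$ be the empirical distribution of the covariates. For a fixed set $A$, Chernoff's bound gives $\mu(A)\le2\mu_N(A)+8v/N$ except with probability $e^{-v}$. Apply this with $v=v_j$ to the sets $\{|g_j|>2a_j,\ |x|\le R\}$, for all $g_j$ in the $a_j$-net and all $j$. Except with probability $2e^{-t}$, every member of the class then satisfies
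$$\mu(|g|>3a_j,\ |x|\le R)\le2\mu_N(|g|>a_j)+8v_j/N\quad\text{for all }j.$$
Multiply by $a_j^2$ and sum. We have $\sum_ja_j^21(|g|>3a_j)\ge g^2/36$ and $\sum_ja_j^21(|g|>a_j)\le4g^2/3$. Also $\sum_ja_j^2v_j\le C_R(1+t)$, because $s>d/2$. Integrating over $y$ completes the proof. ∎

**Lemma 2.** Under condition (b) of Theorem 2, there are $R,r,C>0$ such that
$$\rho(\beta_0,\beta')\le C\|f_{\beta_0,\eta}-f_{\beta',\eta'}\|_{[R]}\quad\text{whenever }\|f_{\beta_0,\eta}-f_0\|_{[R]}\le r.$$

*Proof.* Otherwise take counterexamples $(\eta_j,\beta_j,\eta_j')$ with $R=C=j$ and $r=1/j$, and put $\delta_j=\rho(\beta_0,\beta_j)>0$. Every limit point of $(\beta_j,\eta'_j)$ represents $f_0$. By identification, along a subsequence, $\beta_j\to\beta_0$, $\eta_j'\to\eta\in\mathcal E$ and $(\beta_j-\beta_0)/\delta_j\to\Theta\in\mathcal T\setminus\{0\}$. By (A.1), pointwise,
$$\delta_j^{-1}(f_{\beta_j,\eta'_j}-f_{\beta_0,\eta_j})=\delta_j^{-1}(\eta'_j-\eta_j)(y\mid U)+x^T\Theta\nabla\eta(y\mid U)+o(1).$$
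The left side tends to zero in measure. Hence $x^T\Theta\nabla\eta$ is a limit in measure of functions of $(y,U)$, and is itself such a function. Thus $z^T\Theta\nabla\eta=0$ almost everywhere, so $J_\eta\Theta=0$, a contradiction. ∎

**Lemma 3.** If $t_n\to0$, then $\nabla\phi\to0$ on bounded subsets of $\mathcal Y\times\mathcal A$, uniformly over $\phi\in\Phi$ with $\|\phi(\cdot,U)\|\le t_n$. The same holds in probability with $\|\cdot\|_N$ in place of $\|\cdot\|$.

*Proof.* Any limit point of such functions vanishes on $\mathcal Y\times\mathcal U$, so its gradient vanishes on $\mathcal Y\times\mathcal A$. Compactness gives the first claim. The second follows from Lemma 1, because $\Phi$ is uniformly bounded and $R$ can be taken arbitrarily large. ∎

### A.2. The First Stage and Proof of Theorem 4

Links are Lipschitz in $(y,u)$, so the set in Step 1 has logarithmic size at most $C\epsilon^{-(2d+1)}\log n$. By Markov's inequality for $|x|^2$, it contains a model within $C\epsilon$ of $f_0$ in $\|\cdot\|$. The summands in Step 1 are bounded and have mean $\|f-f_0\|^2-\|f_0\|^2$.

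Hoeffding's inequality and a union bound now give $\|\check f-f_0\|^2\le C\epsilon^2$ with probability at least $1-1/n$. A second application on the other half gives
$$\|\check f-f_0\|_N\le\varepsilon_n/2 \tag{A.2}$$
with probability at least $1-2/n$, for large $n$.

Choose $\beta_*\in\mathcal B_n$ with $\rho(\beta_*,\beta_0)\le n^{-1/2}$. Put $M^2=N^{-1}\sum_i|x_i|^2$ and $e=KMn^{-1/2}$. Then $\|f_{\beta_*,\eta}-f_{\beta_0,\eta}\|_N\le e$ for all $\eta$. Condition on the first half and on the covariates of the second, and suppose that (A.2) holds and $e\le\varepsilon_n/2$. Then $f_{\beta_*,\eta_0}\in F_{\beta_*}$.

For the pair $(\beta_*,\beta')$, convexity gives $\langle W,f_{\beta_*,\eta_0}-f\rangle_N\le0$. Hence
$$ET(\beta_*,\beta')\le Ne\|W\|_N-\tfrac12N\|W\|_N^2\le2Ne^2-\tfrac38N\|W\|_N^2.$$
The centered summands of $T$ are independent and bounded by $2K$, and their variances sum to at most $KN\|W\|_N^2$. Using $\exp(a)\le1+a+a^2$ for $|a|\le1$, we obtain
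$$E\exp\big[\{T(\beta_*,\beta')+\tfrac14N\|W\|_N^2\}/(8K)\big]\le\exp(KM^2). \tag{A.3}$$
Write the closest points as $f_{\beta_*,\eta}$ and $f_{\beta',\eta'}$. Then
$$\|f_{\beta_0,\eta}-f_0\|_N\le2\varepsilon_n,\qquad\|f_{\beta_0,\eta}-f_{\beta',\eta'}\|_N\le\|W\|_N+e. \tag{A.4}$$
Finally, antisymmetry of $T$ gives
$$\rho(\widehat\beta,\beta_*)\le\max\{D(\widehat\beta),D(\beta_*)\}=D(\beta_*). \tag{A.5}$$

Now let $|x|\le R$, so that all constants above are uniform in $\mu$. By (A.3), except with probability $C/n$, we have $T(\beta_*,\beta')\le\tau_n-N\|W\|_N^2/4$ for all $\beta'$. Thus $\beta_*$ is accepted and $P_0\in\mathcal C_n$.

On the same event, every $\beta'$ with $T(\beta_*,\beta')\ge-\tau_n$ has $N\|W\|_N^2\le8\tau_n\le C\log n$. By (A.4) and Lemma 1 with $t=\log n$, such a $\beta'$ satisfies
$$\rho(\beta_0,\beta')\le\omega\{C(\log n/n)^{1/2},C\varepsilon_n\}.$$
These $\beta'$ include all accepted points and all points that enter $D(\beta_*)$. With (A.5), this proves the first inequality of Theorem 4.

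Two models at distance at most $t$ have squared Hellinger distance at most $Kt^2/4$. If $Kn't^2<1$, their $n'$-fold products have total variation distance below $1/2$. An estimator that is within $\delta$ of the target with probability at least $3/4$ under both then forces the two targets to be within $2\delta$. Hence
$$\omega(t,r)\le2\mathcal R_{n'}(r+t)\quad\text{if }Kn't^2<1, \tag{A.6}$$
which gives the second inequality. ∎

### A.3. Proof of Theorem 2

A local sequence has $\chi^2$-divergence $O(1/n)$ from $f_0$, in both directions. Its sampling distributions and those of $f_0$ are therefore mutually contiguous.

*(b) implies (c).* We have $M=O_p(1)$. By (A.4) and Lemmas 1 and 2, for every $a>0$ there is $C_a$ such that, with probability at least $1-a$ for large $n$, the conditions for (A.3) hold, $M\le C_a$, and
$$N\|W\|_N^2\ge cn\rho(\beta_*,\beta')^2-C_a\quad\text{for all retained }\beta'.$$
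This event does not involve the responses in the second half. At most $Cj^{p^2}$ points of $\mathcal B_n$ lie within $jn^{-1/2}$ of $\beta_*$. On this event, (A.3) therefore bounds the conditional probability that $D(\beta_*)>kn^{-1/2}$ by
$$C_a'\sum_{j\ge k}(j+1)^{p^2}\exp(-c'j^2).$$
This tends to zero as $k\to\infty$, so $\rho(\widehat\beta,\beta_0)=O_p(n^{-1/2})$ by (A.5). Lemma 2 gives $\rho(\beta_n,\beta_0)=O(n^{-1/2})$ for every local sequence, and contiguity yields (c). Clearly (c) implies (a).

*(a) implies (b).* By contiguity, (a) forces $\rho(\beta_n,\beta_0)=O(n^{-1/2})$ for every local sequence. In particular the subspace is identified.

For an interior $\eta\in\mathcal E$, $\Theta\in\mathcal T$ and $\phi\in\operatorname{span}\Phi$, consider the path with link $\eta+t\phi$ and matrix $(\beta_0+t\Theta)(I+t^2\Theta^T\Theta)^{-1/2}$. It lies in the model for small $t$, and by (A.1) its density satisfies
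$$\|f_t-f_0-t(x^T\Theta\nabla\eta+\phi)\|=o(t). \tag{A.7}$$
Suppose that $J_\eta\Theta=0$ for some $\eta\in\mathcal E$ and $|\Theta|=1$. For $0<a<1$, the link $\eta_a=(1-a)\eta+a\eta_0$ is an interior member of $\mathcal E$, and $\|z^T\Theta\nabla\eta_a\|\le Ca$. Choose $\phi\in\operatorname{span}\Phi$ within $a$ of $-E(x\mid U)^T\Theta\nabla\eta_a\in\mathcal L$.

For small $t$, the resulting path has $\|f_t-f_0\|\le C'at$ and moves the subspace by at least $t$. Taking $t=1/(a_n\sqrt n)$ with $a_n\to0$ slowly gives a local sequence with $\sqrt n\rho(\beta_n,\beta_0)\to\infty$, a contradiction. ∎

### A.4. Proof of Theorem 1(a)

Identification follows from Theorem 2. The paths (A.7) are differentiable in quadratic mean, with score $S=(x^T\Theta\nabla\eta+\phi)/\eta_0$ and direction $\Theta$. Let $\mathcal S$ be the closed linear span of the pairs $(S,\Theta)$. We claim that
$$(\langle\Psi_*,\Theta\rangle,\Theta)\in\mathcal S\quad\text{for all }\Theta\in\mathcal T. \tag{A.8}$$

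First, $(\phi/\eta_0,0)\in\mathcal S$ for all $\phi\in\mathcal L$. Next let $g$ vanish on $\mathcal U$ with $\|g\|_s<\infty$, let $\chi$ be smooth with compact support, and let $k(y)$ be Lipschitz with integral zero. Adding a small multiple of $k\chi g$ to $\eta_0$ gives an interior member of $\mathcal E$. Take the direction whose $j$th column is $\theta\perp\beta_0$ and whose other columns are zero. Subtract the scores for the two links, and then remove the part that involves $E(x\mid U)$. This shows that
$$\big(\theta^Tz\,k(Y)\chi(U)\partial_jg(U)/\eta_0,\ 0\big)\in\mathcal S.$$

Countably many of the open sets $\{\partial_jg\ne0\}$ cover $\mathcal U\setminus\mathcal A$. The functions $\chi\partial_jg$ therefore span a dense subspace of $L^2$ for any finite measure on $\mathcal U\setminus\mathcal A$. Apply this to the law of $U$ weighted by $E\{(\theta^Tz)^2\mid U\}$, and approximate $1(u\notin\mathcal A)\partial_l\eta_0(y\mid u)$ by sums of products $k\chi\partial_jg$. Taking $\theta$ to be the $l$th column of $\Theta$ and summing over $l$ gives
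$$\big(1(U\notin\mathcal A)z^T\Theta\nabla\eta_0/\eta_0,\ 0\big)\in\mathcal S.$$
Subtracting this pair and $(E(x\mid U)^T\Theta\nabla\eta_0/\eta_0,0)$ from $(x^T\Theta\nabla\eta_0/\eta_0,\Theta)$ proves (A.8).

The path scores need not form a linear space, so we derive the bound directly; compare van der Vaart (1998, sec. 25.3). Fix finitely many paths. Along a subsequence, $\sqrt nQ_0\widehat P\beta_0$ and the sums $n^{-1/2}\sum_iS(Y_i,x_i)$ converge jointly under $f_0$ to $Z$ and centered normal variables $N_S$. Put $\varphi(G)=E\exp(i\langle G,Z\rangle)$. Regularity and Le Cam's third lemma give
$$E\exp\{i\langle G,Z\rangle+tN_S-t^2ES^2/2\}=\exp(it\langle G,\Theta\rangle)\varphi(G).$$
Differentiating at $t=0$ gives $E\{N_S\exp(i\langle G,Z\rangle)\}=i\langle G,\Theta\rangle\varphi(G)$, which is linear in $(S,\Theta)$. By the Cauchy–Schwarz inequality,
$$\langle G,\Theta\rangle^2|\varphi(G)|^2\le\{1-|\varphi(G)|^2\}ES^2$$
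for all finite linear combinations of pairs, and hence on $\mathcal S$.

By (A.8) we may replace $ES^2$ by $\langle\Theta,J_*\Theta\rangle$. Taking $G$ to be a small multiple of $\Theta$ shows that $J_*$ is nonsingular. Now use $1-|\varphi(tG)|^2\le t^2\operatorname{var}\langle G,Z\rangle$, take $\Theta=J_*^{-1}G$, and let $t\to0$. ∎

### A.5. Proof of Theorem 1(b)

All links in $\mathcal E$ have the same gradient on $\mathcal A$, so $J_\eta\ge J_*$ and Theorem 2 applies. Thus $\Delta=\widetilde\beta-\beta_0=O_p(n^{-1/2})$. Also $\|\widetilde f-f_0\|=o_p(1)$, by (A.2) and Lemma 1. The second stage is unaffected by the choice of orthonormal basis for $\widetilde\beta$.

By conditioning on the first half and passing to subsequences, we may treat $(\widetilde\beta,\widetilde\eta)$ as deterministic, with $\Delta=O(n^{-1/2})$ and $\widetilde\eta\to\eta_\infty\in\mathcal E$.

*Step 1: the function $V$.* Define $a_n(u)$ like $\widehat a(u)$, but with the constraint $\|\phi(\cdot,U)\|_N\le2n^{-1/4}$. For each $i$, with probability tending to one, $\widehat a(\widetilde U_i)\le a_n(U_i)+n^{-\alpha/4}$. By Lemma 3, $a_n(U_i)1(U_i\in\mathcal A)=o_p(1)$, and its law depends only on $(\mu,\beta_0)$.

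In the other direction, with probability tending to one, every $\phi\in\Phi$ that vanishes on $\mathcal Y\times\mathcal U$ is admissible in the definition of $\widehat a$. On $\{U_i\notin\mathcal A\}$, therefore, $\widehat a(\widetilde U_i)$ is at least a positive function of $U_i$ minus $o_p(1)$. If $\kappa_n\to0$ slowly enough, the indicator in $V$ thus equals $1(U_i\in\mathcal A)$ with probability tending to one.

Put $\mathcal A'=\mathcal A$ in this case, and $\mathcal A'=\mathbb R^d$ in the case $\kappa_n=\infty$. In both cases $1(U\in\mathcal A')z=1(U\in\mathcal A)z$. Dominated convergence gives
$$\|(V-\Psi_*)\widetilde f-\phi_1\|_N=o_p(1),\qquad\phi_1=1(U\in\mathcal A')E(x\mid U)\nabla\eta_\infty^T. \tag{A.9}$$
The entries of $\phi_1$ belong to $\mathcal L$.

*Step 2: good weights exist.* Let $\psi_0$ be an entry of $\Psi_*$. The support function of an intersection of convex sets is the infimal convolution of their support functions. Hence
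$$\inf_\psi\{\|\psi-\psi_0\|_N+\sqrt Nb(\psi)\}=\sup\big\{\sqrt N\langle\psi_0,\phi(\cdot,\widetilde U)\rangle_N:\phi\in\Phi,\ \sqrt N\|\phi(\cdot,\widetilde U)\|_N\le1\big\}. \tag{A.10}$$
We show that the right side is $o_p(1)$. By (A.1), uniformly over these $\phi$ and in $\|\cdot\|_N$,
$$\sqrt N\phi(\cdot,\widetilde U)=\sqrt N\phi(\cdot,U)+\sqrt Nx^T\Delta\nabla\phi(\cdot,U)+o_p(1).$$
The second term is bounded by $C|x|$, so $\sqrt N\|\phi(\cdot,U)\|_N=O_p(1)$. Since $\psi_0$ vanishes outside $\mathcal A$, Lemma 3 and (C1) show that the second term contributes $o_p(1)$ to (A.10).

For the first term, restrict $\psi_0$ to $U\in[-R,R]^d$. By the Cauchy–Schwarz inequality, the error is arbitrarily small in probability for large $R$. Since $s>d/2$, we can divide this box into cubes of side $h$ with $h^s=o(n^{-1/2})$ and $h^{-d}=o(n)$. On the box, each $\sqrt N\phi(y,\cdot)$ is uniformly within $o(1)$ of a piecewise polynomial of degree below $s$.

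Let $\Pi$ be the orthogonal projection in $\mathbb R^N$ onto the vectors of values of these piecewise polynomials at the $U_i$, extended by zero outside the box. It suffices to show that $\|\Pi\psi_0\|_N=o_p(1)$, with $\Pi$ applied for each $y$. Given the $U_i$, the variables $\psi_0(y,x_i)$ are independent and centered. Therefore
$$E(\|\Pi\psi_0\|_N^2\mid U_1,\dots,U_N)\le CN^{-1}\sum_i\Pi_{ii}E(|z|^2\mid U_i)=o_p(1),$$
because $0\le\Pi_{ii}\le1$, $\sum_i\Pi_{ii}=o(N)$ and $E|z|^2<\infty$. Thus there is $\psi^\circ$ with $\|\psi^\circ-\Psi_*\|_N+\sqrt Nb(\psi^\circ)=o_p(1)$.

*Step 3: the minimizer has the same property.* Suppose that $\|\psi\|_N=O_p(1)$ and $b(\psi)=o_p(1)$. Then $\langle\psi,\phi\rangle_N=o_p(1)$ for each fixed $\phi\in\mathcal L$, by density of $\operatorname{span}\Phi$. Also $\langle\Psi_*,\phi\rangle_N=o_p(1)$, by the law of large numbers. Expanding the square and using (A.9), criterion (4) equals
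$$\langle|\psi-\Psi_*|^2,\widetilde f\rangle_N+Nb(\psi)^2+\langle|V-\Psi_*|^2,\widetilde f\rangle_N+o_p(1).$$
This applies to $\psi^\circ$. It also applies to $\widehat\psi$, whose criterion value is at most that of $\psi=0$. Comparing the two gives
$$\|\widehat\psi-\Psi_*\|_N=o_p(1),\qquad b(\widehat\psi)=o_p(n^{-1/2}). \tag{A.11}$$

*Step 4: the expansion.* Write
$$\begin{aligned}\bar\psi={}&\Big\{N^{-1}\sum_i\widehat\psi(Y_i,x_i)-\langle\widehat\psi,f_0\rangle_N\Big\}+\langle\widehat\psi,\eta_0(\cdot\mid U)-\eta_0(\cdot\mid\widetilde U)\rangle_N\\&+\langle\widehat\psi,(\eta_0-\widetilde\eta)(\cdot\mid\widetilde U)\rangle_N.\end{aligned}$$
The function $\widehat\psi$ does not depend on the responses in this half. By (A.11) and a conditional variance bound, the first term is $N^{-1}\sum_i\Psi_*(Y_i,x_i)+o_p(n^{-1/2})$. By (A.1), (A.11) and $E(z\mid Y,U)=0$, the second is $-J_*Q_0\Delta+o_p(n^{-1/2})$. The third has norm at most $b(\widehat\psi)$.

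Since $\widehat J\to J_*$ in probability, the solution in Step 9 is
$$\Theta=N^{-1}\sum_iJ_*^{-1}\Psi_*(Y_i,x_i)-Q_0\Delta+o_p(n^{-1/2}).$$
The term $Q_0\Delta$ cancels the first-order error of $P_{\widetilde\beta}$. The average over the two halves therefore has expansion (3). It lies within $o_p(n^{-1/2})$ of a rank-$d$ projection, so $\widehat P_2$ has the same expansion.

*Step 5: regularity.* For a local sequence, Lemma 2 gives $\Delta_n=\beta_n-\beta_0=O(n^{-1/2})$, and Lemma 3 then gives $\nabla\eta_n\to\nabla\eta_0$ on $\mathcal A$. The function $\Psi_*$ is orthogonal in $L^2(\nu\times\mu)$ to every function of $(y,U)$. By (A.1), its mean under $(\beta_n,\eta_n)$ is thus $J_*Q_0\Delta_n+o(n^{-1/2})$. Its covariance tends to $J_*$, and Lindeberg's condition holds by (C1). Expansion (3) persists by contiguity, which proves regularity. ∎

### A.6. Proofs of Theorem 3 and Corollary 1

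The first assertion of Theorem 3 does not depend on the basis of the subspace. We may therefore let $\beta$ have independent standard normal entries. The argument uses the usual averaging of projection theory (Mattila 1995).

For $x'\ne x$, we have $\Pr\{|\beta^T(x'-x)|\le h\}\le Ch^d|x'-x|^{-d}$. By Fatou's lemma and Fubini's theorem, for almost every $\beta$, for $\mu$-almost every $x$ and for all rational $a>0$,
$$\liminf_{j\to\infty}j^d\mu\{x':|x'-x|>a,\ |\beta^T(x'-x)|\le1/j\}<\infty. \tag{A.12}$$
Fix such a $\beta$, and put $A_j(u)=\{x':|\beta^Tx'-u|\le1/j\}$. We use two facts from the differentiation theory of Radon measures (Mattila 1995, chap. 2).

First, $j^d\mu\{A_j(u)\}\to\infty$ for almost every $u$ under the singular part of the law of $U$. Second, for almost every $u$ under the law of $U$ and every ball $O$ with rational center and radius,
$$\mu\{O\cap A_j(u)\}/\mu\{A_j(u)\}\to\Pr(x\in O\mid U=u).$$
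Take $x$ satisfying (A.12) such that both facts hold at $u=\beta^Tx$. The last limit is then zero for every such ball at positive distance from $x$. The conditional law is therefore the point mass at $x$.

The absolutely continuous part of the law of $U$ is carried by Lebesgue density points of $\mathcal U$, and these belong to $\mathcal A$. Hence $z=0$ almost surely on $\{U\notin\mathcal A\}$, and $J_\eta=J_*=J_0$ for every $\eta\in\mathcal E$. Theorems 1 and 2 give the dichotomy. ∎

In Corollary 1(a), $\mathcal U$ lies in finitely many parallel hyperplanes. Hence $\mathcal A$ is empty and $J_*=0$.

In (b), $\mathcal A=\mathcal U=\mathbb R^d$, and $\operatorname{cov}(x\mid U)$ has range $\ker\beta_0^T$ almost surely. If $J_0\Theta=0$, then $\Theta\nabla\eta_0=0$ identically. Every row of $\Theta$ is then a period of $\eta_0$, so $\Theta=0$.

For identification, let $f_{\beta',\eta'}=f_0$. By aperiodicity the gradients of $\eta_0$ span $\mathbb R^d$, so differentiation in $w$ shows that $\beta'_w$ and $\beta_w$ have the same column space. After a linear change of the index we may take $\beta'_w=\beta_w$. Then $(\beta'_v-\beta_v)^T(v-v')$ is a period of $\eta_0$ for all possible values $v,v'$. Hence $\beta'_v=\beta_v$, and Theorem 1(b) applies. ∎

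### A.7. Proof of Theorem 5

Put $k=d-m$. It suffices to prove the bounds on $\omega$; the other statements then follow from Theorem 4 and (A.6).

*Upper bound.* Let $g$ have bounded Hölder norm on a fixed ball about the origin of $\mathbb R^l$. Taylor expansion and equivalence of norms on polynomials give $h^j|\nabla^jg(0)|\le C(h^{-l/2}\|g\|_{L^2}+h^s)$ for $j=0,1$ and small $h$. Optimizing over $h$ gives
$$|\nabla^jg(0)|\le C\|g\|_{L^2}^{(s-j)/(s+l/2)}.$$
Now let $g=f_{\beta_0,\eta}-f_{\beta',\eta'}$ be as in the definition of $\omega(t,r)$. Consider a subspace of codimension $l$ in some $\mathbb R^\sigma$. Apply the inequality on its normal slices, and integrate using Jensen's inequality. On $\mathcal Y$ times the ball of radius $1/2$ in that subspace, we get
$$\|\nabla_\perp^jg\|_{L^2}\le Ct^{(s-j)/(s+l/2)},\qquad j=0,1, \tag{A.13}$$
where $\nabla_\perp$ is the normal gradient within $\mathbb R^\sigma$.

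Let $\lambda>0$ be the least singular value of the map $a\mapsto a^T\nabla\eta_0(\cdot\mid0)\in L^2(\nu)$. The set $\mathcal U$ contains segments through the origin that span $\mathbb R^d$, so $0\in\mathcal A$. By Lemma 3 and the Hölder bound, there is $r_0\in(0,1/2)$ such that, for small $r$,
$$\|\nabla\eta(\cdot\mid u)-\nabla\eta_0(\cdot\mid0)\|_{L^2(\nu)}\le\lambda/2\quad\text{for }|u|\le r_0. \tag{A.14}$$

Fix a set $\tau$ of $m-1$ coordinates and a smooth probability density $\chi$ supported in the $r_0$-ball of $\mathbb R^\tau$. If $m=1$, use the point mass at zero. For $j\notin\tau$, (A.13) bounds the $L^2(\nu)$ norm of $\int\chi\,\partial_jg$ by $Ct^{2(s-1)/(2s+1)}$. For $j\in\tau$, integration by parts and (A.13) give a smaller bound. Moreover,
$$(I-P_{\beta'})\int\chi\nabla_xg=(I-P_{\beta'})\beta_0\int\chi\,\nabla\eta(\cdot\mid\beta_0^Tx).$$
By (A.14), this yields $\rho(\beta_0,\beta')\le Ct^{2(s-1)/(2s+1)}$.

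Suppose next that $d<2m$. For small $t$, the matrix $\beta'$ is close to $\beta_0$. For $j>d$, let $v_j$ be a unit vector in $\ker\beta'^T$ supported on $I=\{1,\dots,d,j\}$. By the condition on minors, its entries on $I$ are bounded away from zero. The $v_j$ thus form a uniformly well-conditioned basis of $\ker\beta'^T$.

Write $I=\sigma\cup\tau$ with $\sigma$ and $\tau$ of size $m$, so that $\sigma\cap\tau$ has $m-k-1$ elements. Write $v_j=v-v'$ with $v\in\mathbb R^\sigma$ and $v'\in\mathbb R^{\tau\setminus\sigma}$. As $a\in\mathbb R$ and $w\in\mathbb R^{\sigma\cap\tau}$ vary, the points $x=av+w$ and $x'=av'+w$ sweep out subspaces of codimension $k$ in $\mathbb R^\sigma$ and $\mathbb R^\tau$. Since $\beta'^Tx=\beta'^Tx'$, (A.14) gives
$$\|g(\cdot,x)-g(\cdot,x')\|_{L^2(\nu)}\ge(\lambda/2)|a||\beta_0^Tv_j|$$
in the $r_0$-ball. Integrating over $(a,w)$ and using (A.13) gives $|\beta_0^Tv_j|\le Ct^{2s/(2s+k)}$. Hence $\rho(\beta_0,\beta')\le Ct^{2s/(2s+k)}$.

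*Lower bound.* Take $\beta'$ with $\rho(\beta_0,\beta')=\delta$ small, and put $\Delta=(\beta_0-\beta')/\delta$. We construct a smooth map $\psi:\mathbb R^d\to\mathbb R^d$ such that $\psi(\beta'^Tx)=\Delta^Tx$ for most $x$.

For each $m$-element set $\sigma$, let $V_\sigma=\beta'^T\mathbb R^\sigma$. Choose a linear map $L_\sigma$ of bounded norm with $L_\sigma\beta'^Tx=\Delta^Tx$ on $\mathbb R^\sigma$. The condition on minors gives, uniformly for small $\delta$,
$$\operatorname{dist}(u,V_\sigma\cap V_\tau)\le C\{\operatorname{dist}(u,V_\sigma)+\operatorname{dist}(u,V_\tau)\}. \tag{A.15}$$
If $\sigma\cup\tau$ has at most $d$ elements, then $V_\sigma\cap V_\tau=\beta'^T\mathbb R^{\sigma\cap\tau}$, and $L_\sigma=L_\tau$ there. Otherwise call the pair *crossing*; its intersection has dimension $m-k$. Let $\mathcal Z$ be the union of the intersections of crossing pairs. It is empty if $d\ge2m$.

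For a large constant $A$, put $\ell=A\delta^{1/(s-1)}$ and $h=A\delta^{1/s}$, so that $\ell=o(h)$. Define
$$D_\sigma(u)=\{\operatorname{dist}(u,V_\sigma)^2+\ell^2\}^{1/2},\qquad D_0=\min_\sigma D_\sigma.$$
Let $\zeta$ be smooth with values in $[0,1]$, equal to one on $(-\infty,1]$ and zero on $[2,\infty)$. Normalize the functions $\prod_\tau\zeta(D_\sigma/D_\tau)$, whose sum is at least one, to a partition of unity $w_\sigma$. Then $|\nabla^jw_\sigma|\le C_jD_0^{-j}$, and $w_\sigma$ is supported where $D_\sigma\le2D_0$. Call $\sigma$ *active* at such points. Put
$$\psi_0(u)=\sum_\sigma w_\sigma(u)L_\sigma u,\qquad\xi(u)=\zeta(|u|)\prod_{\text{crossing }(\sigma,\tau)}\big[1-\zeta\{\operatorname{dist}(u,V_\sigma\cap V_\tau)/h\}\big],$$
and let $\psi=\xi\psi_0$.

At a point $u$, let $\sigma$ attain $D_0$, and write $\psi_0=L_\sigma u+\sum_\tau w_\tau(L_\tau-L_\sigma)u$. By (A.15), an active $\tau$ that does not cross $\sigma$ has $|(L_\tau-L_\sigma)u|\le CD_0$. An active $\tau$ that crosses $\sigma$ forces $\operatorname{dist}(u,\mathcal Z)\le CD_0$.

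Consider a ball of radius $c_0h$, with $c_0$ small, that meets the support of $\xi$. If the second case occurs anywhere in the ball, then $D_0\ge ch$ throughout it, because $D_0$ is 1-Lipschitz. In that event $|\nabla^j\psi_0|\le C_jh^{-j}$ on the ball. Otherwise $|\psi_0|\le C$ and $|\nabla^j\psi_0|\le C_j\ell^{1-j}$ for $j\ge1$ on the ball.

Since $|\nabla^j\xi|\le C_jh^{-j}$, interpolation and the product rule on each ball give
$$\|\psi\|_s\le C(h^{-s}+\ell^{1-s})\le CA^{1-s}/\delta.$$
For points more than $c_0h$ apart, the Hölder quotient obeys the same bound by the supremum estimates. By the chain rule and (C3), the link $\eta'(y\mid u)=\eta_0\{y\mid u+\delta\psi(u)\}$ belongs to $\mathcal H$ when $A$ is large.

Finally, let $x\in\mathbb R^\sigma$ and $u=\beta'^Tx$, so that $D_0(u)=\ell$. The event $\operatorname{dist}(u,\mathcal Z)\le2h$ has probability $O(h^k)$, and on it $\psi(u)-\Delta^Tx$ is bounded. Off that event, this difference is $O(\ell)$. It vanishes unless some $\tau\ne\sigma$ is active, which by (A.15) has probability $O(\ell)$. Therefore
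$$\|f_{\beta',\eta'}-f_0\|^2\le C\delta^2\{\ell^3+h^k1(d<2m)\}\le C'\delta^{1/\gamma}.$$
Taking $\delta=ct^{2\gamma}$ gives $\omega(t,0)\ge ct^{2\gamma}$. ∎
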